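\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage[square,numbers,sort&compress]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Var}{Var}
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of Ji and Shi's solution of the mean-variance problem with a nonlinear wealth equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. Ji and Shi \cite{JS} solved the continuous time mean-variance problem for one stock whose long and short positions carry different nonnegative risk premia, all coefficients being deterministic and continuous. We give a short proof of their result. To each portfolio we attach an exponential martingale which depends on the portfolio, but whose variance does not. The Cauchy--Schwarz inequality then bounds the variance of the terminal wealth from below, and a geometric Brownian motion shows that the bound is sharp. No HJB equation, Tanaka formula or duality theorem is needed, and the premia need not be ordered. The same argument gives the value function of the auxiliary quadratic problem. We also record the provisos which the original formulas require: the premia exchange roles where the volatility is negative, the premium in the frontier must not vanish identically, and attainment needs an integrability condition if the volatility has zeros.

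\section{Introduction}

In mean-variance portfolio selection, an investor fixes the expectation of the terminal wealth and seeks the smallest variance compatible with it. The problem goes back to Markowitz \cite{Ma}. In continuous time and with a linear wealth equation, it has been solved by martingale methods \cite{Ri,BP} and by linear-quadratic control \cite{ZL}; see \cite{LZL,HZ,LX} for cone constraints on the portfolio. Price impact, taxes and unequal returns on long and short positions make the wealth equation nonlinear.

Ji and Shi \cite{JS} treated a wealth equation which covers these three effects, with a risk premium $\underline{\theta}$ for long positions and $\bar{\theta}$ for short ones. They remove the constraint on the mean by Lagrange duality, construct a viscosity solution of the resulting Hamilton--Jacobi--Bellman (HJB) equation, and maximize over the multiplier. Ji, Jin and Shi \cite{JJS} extended the result to random coefficients, which we do not consider. The preprint version of their paper contains two arguments. The first follows Hu and Zhou \cite{HZ}. For deterministic coefficients its two Riccati equations are explicit, but one still applies Tanaka's formula to the positive and negative parts of the state, completes the squares, and carries out the Lagrange step. The second argument represents the wealth by a backward equation and minimizes over a family of state price densities. It depends on the convexity provided by $\underline{\theta}\leq\bar{\theta}$, which is not assumed in \cite{JS}. For a related constrained problem, Li and Xu \cite{LX} avoid viscosity solutions by a verification argument stopped at the target wealth, again with an HJB equation and a multiplier.

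Here the efficient strategy and frontier of \cite{JS} are obtained without an auxiliary control problem. To see the idea, take zero interest, positive volatility and $\underline{\theta}\not\equiv0$. Given a portfolio $\pi$ with wealth $X$, let
\[
dZ_{t}=-\underline{\theta}_{t}\,\mathrm{sgn}(\pi_{t})Z_{t}\,dW_{t},\qquad Z_{0}=1,
\]
where $\mathrm{sgn}(0)=1$. The sign makes $ZX$ a supermartingale. It disappears on squaring, so that $\Var Z_{T}=e^{\int_{0}^{T}\underline{\theta}_{t}^{2}dt}-1$ for every $\pi$. Hence
\[
EX_{T}-x_{0}\leq-\mathrm{Cov}(Z_{T},X_{T})\leq\Big[\big(e^{\int_{0}^{T}\underline{\theta}_{t}^{2}dt}-1\big)\Var X_{T}\Big]^{1/2},
\]
and a linear feedback gives equality. The only tools are It\^{o}'s product rule, the first two moments of a stochastic exponential, and the Cauchy--Schwarz inequality.

The ingredients are classical. The covariance estimate is that of Hansen and Jagannathan \cite{HJ}, which Luttmer \cite{Lut} extended to markets with frictions. Absorbing a nonlinear drift into an exponential that depends on the solution is the linearization device of El Karoui, Peng and Quenez \cite{EPQ}. Kernels of fixed size and variable sign occur in the $\kappa$-ignorance model of Chen and Epstein \cite{CE}. Our contribution is the observation that such a kernel yields the sharp bound in the present model, even when no single state price density serves all portfolios (Remark \ref{rem-single}).

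Section 2 sets up the problem. Section 3 proves both theorems of \cite{JS} under the standing assumption of that paper, with the corrections that Remark \ref{rem-provisos} shows to be necessary. Section 4 specializes the result to the three models.

\section{Formulation of the problem}

Let $W$ be a one-dimensional Brownian motion with augmented natural filtration $\{\mathcal{F}_{t}\}$. Write $M^{2}(t,T)$ for the progressively measurable real processes $\pi$ with $E\int_{t}^{T}\pi_{s}^{2}ds<\infty$, and put $x^{\pm}=\max\{\pm x,0\}$. If the amount $\pi_{s}$ is held in the stock at time $s$, the wealth follows
\begin{equation}
dX_{s}=(r_{s}X_{s}+\pi_{s}^{+}\sigma_{s}\underline{\theta}_{s}-\pi_{s}^{-}\sigma_{s}\bar{\theta}_{s})ds+\pi_{s}\sigma_{s}dW_{s}. \label{wealth}
\end{equation}
A portfolio on $[t,T]$ is \emph{admissible} if it belongs to $M^{2}(t,T)$. As in \cite{JS}, the following holds throughout.

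\begin{assumption}
\label{ass}The functions $r,\underline{\theta},\bar{\theta},\sigma$ are deterministic and continuous on $[0,T]$, with $\underline{\theta}\geq0$, $\bar{\theta}\geq0$, and $\sigma\neq0$ almost everywhere.
\end{assumption}

Set $\rho_{t}=e^{\int_{t}^{T}r_{s}ds}$. For an initial wealth $x_{0}$ and a level $K\geq\rho_{0}x_{0}$, the mean-variance problem is
\begin{equation}
\text{minimize }\Var X_{T}\quad\text{subject to}\quad X_{0}=x_{0},\ \ EX_{T}=K,\ \ \pi\in M^{2}(0,T). \label{mv}
\end{equation}
A minimizer is an \emph{efficient strategy}, and the minimal variance as a function of $K$ describes the \emph{efficient frontier}. The auxiliary problem of \cite{JS}, with target $d\in\mathbb{R}$, is
\begin{equation}
v(t,x;d):=\inf_{\pi\in M^{2}(t,T)}E(X_{T}-d)^{2},\qquad X_{t}=x. \label{aux}
\end{equation}

To allow for either sign of $\sigma$, define
\[
(\alpha_{s},\beta_{s}):=
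\begin{cases}
(\underline{\theta}_{s},\bar{\theta}_{s}), & \text{if }\sigma_{s}\geq0;\\
(\bar{\theta}_{s},\underline{\theta}_{s}), & \text{if }\sigma_{s}<0,
\end{cases}
\qquad A_{t}:=\int_{t}^{T}\alpha_{s}^{2}ds,\qquad B_{t}:=\int_{t}^{T}\beta_{s}^{2}ds.
\]
In the variables $Y_{s}:=\rho_{s}X_{s}-d$ and $u_{s}:=\rho_{s}\sigma_{s}\pi_{s}$, we have $Y_{T}=X_{T}-d$, and (\ref{wealth}) becomes
\begin{equation}
dY_{s}=(\alpha_{s}u_{s}^{+}-\beta_{s}u_{s}^{-})ds+u_{s}dW_{s}. \label{Y}
\end{equation}
If $\pi$ is admissible, then $u\in M^{2}(t,T)$.

We shall use one textbook fact. Let $\mu,\eta$ be bounded progressively measurable processes such that $\mu$ and $\eta^{2}$ are deterministic. Then the solution of $dL_{s}=L_{s}(\mu_{s}ds-\eta_{s}dW_{s})$, $L_{t}=1$, is positive, $\sup_{s}L_{s}$ has finite moments of all orders, and
\begin{equation}
EL_{T}=e^{\int_{t}^{T}\mu_{s}ds},\qquad EL_{T}^{2}=e^{\int_{t}^{T}(2\mu_{s}+\eta_{s}^{2})ds}. \label{mom}
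\end{equation}
These two formulas follow by taking expectations in the equations for $L$ and $L^{2}$.

\section{Main results}

Both lower bounds come from the first lemma below, and both upper bounds from the second.

\begin{lemma}
\label{lower}Let $u\in M^{2}(t,T)$, and let $Y$ satisfy (\ref{Y}) with $Y_{t}=y\in\mathbb{R}$. Then there is a random variable $Z_{T}$, depending on $u$, such that
\[
EZ_{T}=1,\qquad EZ_{T}^{2}=e^{A_{t}},\qquad E[Z_{T}Y_{T}]\leq y.
\]
\end{lemma}

\noindent\textbf{Proof:} Put $\eta_{s}=\alpha_{s}$ if $u_{s}\geq0$ and $\eta_{s}=-\alpha_{s}$ otherwise, and let $dZ_{s}=-\eta_{s}Z_{s}dW_{s}$, $Z_{t}=1$. Since $\eta^{2}=\alpha^{2}$, the two moments are given by (\ref{mom}). Since $\eta u=\alpha(u^{+}+u^{-})$, the product rule gives
\begin{equation}
d(Z_{s}Y_{s})=-Z_{s}(\alpha_{s}+\beta_{s})u_{s}^{-}ds+Z_{s}(u_{s}-\eta_{s}Y_{s})dW_{s}. \label{prod}
\end{equation}
So $ZY$ is a local supermartingale. It is dominated by $\sup_{s}Z_{s}\cdot\sup_{s}|Y_{s}|$, a product of two square integrable variables, and is therefore a supermartingale. $\ \ \Box$

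\medskip

The feedback found in \cite{JS} is, in our notation,
\begin{equation}
\pi^{\ast}(s,x;d)=
\begin{cases}
-\frac{\alpha_{s}}{\sigma_{s}}(x-d/\rho_{s}), & \text{if }x\leq d/\rho_{s};\\[2pt]
-\frac{\beta_{s}}{\sigma_{s}}(x-d/\rho_{s}), & \text{if }x>d/\rho_{s},
\end{cases}
\label{fb}
\end{equation}
with the value $0$ on the null set $\{\sigma=0\}$. To deal with zeros of $\sigma$, we allow it to be switched off outside a set of times $S$.

\begin{lemma}
\label{upper}Let $Y_{t}=y\leq0$, let $S\subset[t,T]$ be a Borel set, and put $p=e^{-\int_{S}\alpha_{s}^{2}ds}$. Under the feedback $I_{S}\pi^{\ast}$ we have $Y\leq0$ and
\[
EY_{T}=py,\qquad EY_{T}^{2}=py^{2}.
\]
The resulting portfolio is admissible if $\int_{S}(\alpha_{s}/\sigma_{s})^{2}ds<\infty$.
\end{lemma}

\noindent\textbf{Proof:} The feedback reads $u=I_{S}(\alpha Y^{-}-\beta Y^{+})$. This is Lipschitz in $Y$, so (\ref{Y}) has a unique solution. For $Y\leq0$ the equation is $dY_{s}=-I_{S}Y_{s}(\alpha_{s}^{2}ds+\alpha_{s}dW_{s})$. Hence the solution is $Y=yL\leq0$, with $\mu=-\alpha^{2}I_{S}$ and $\eta=\alpha I_{S}$, and (\ref{mom}) gives its moments. Finally, $\pi=-I_{S}\alpha Y/(\rho\sigma)$ and $EY_{s}^{2}$ is bounded. $\ \ \Box$

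\medskip

If $\sigma$ has no zero, only $S=[t,T]$ is needed. In general, the sets
\begin{equation}
S_{n}=\{s\in[t,T]:|\sigma_{s}|\geq1/n\} \label{Sn}
\end{equation}
give admissible portfolios, and the corresponding $p$ tends to $e^{-A_{t}}$.

We first treat problem (\ref{aux}). Its HJB equation is $\mathcal{H}v=0$, $v(T,x;d)=(x-d)^{2}$, where
\[
\mathcal{H}\phi:=\partial_{t}\phi+\inf_{\pi\in\mathbb{R}}\Big[(r_{t}x+\pi^{+}\sigma_{t}\underline{\theta}_{t}-\pi^{-}\sigma_{t}\bar{\theta}_{t})\partial_{x}\phi+\tfrac{1}{2}\sigma_{t}^{2}\pi^{2}\partial_{xx}\phi\Big].
\]
The equation holds at a point in the viscosity sense if, for $\phi\in C^{1,2}$, we have $\mathcal{H}\phi\geq0$ there whenever the point is a local minimum of $\phi-v$, and $\mathcal{H}\phi\leq0$ whenever it is a local maximum.

\begin{theorem}
\label{thm-aux}Under Assumption \ref{ass},
\begin{equation}
v(t,x;d)=
\begin{cases}
e^{-A_{t}}(\rho_{t}x-d)^{2}, & \text{if }x\leq d/\rho_{t};\\
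e^{-B_{t}}(\rho_{t}x-d)^{2}, & \text{if }x>d/\rho_{t}.
\end{cases}
\label{value}
\end{equation}
The feedback (\ref{fb}) is optimal whenever the portfolio it generates is admissible, in particular if $\sigma$ has no zero. Moreover, $v$ satisfies the HJB equation in the viscosity sense at every $(t,x)$ with $t<T$ and $\sigma_{t}\neq0$.
\end{theorem}

\noindent\textbf{Proof:} Put $y=\rho_{t}x-d$. Equation (\ref{Y}), the cost and admissibility are invariant under $(Y,u,\alpha,\beta)\mapsto(-Y,-u,\beta,\alpha)$, so we may take $y\leq0$. By Lemma \ref{lower}, every admissible portfolio satisfies
\[
|y|\leq-E[Z_{T}Y_{T}]\leq\big(e^{A_{t}}EY_{T}^{2}\big)^{1/2}.
\]
Thus $v\geq e^{-A_{t}}y^{2}$. By Lemma \ref{upper}, this bound is approached along the sets (\ref{Sn}) and equals the cost of $\pi^{\ast}$. This proves the first two assertions.

The last assertion is not used elsewhere, and is a direct check on (\ref{value}). Near a time with $\sigma_{t}\neq0$ the functions $\alpha,\beta$ are continuous, so $v$ is $C^{1}$, and it is $C^{1,2}$ where $y\neq0$. For $y<0$, substituting $u=\rho_{t}\sigma_{t}\pi$ gives
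\[
\mathcal{H}v=e^{-A_{t}}\inf_{u\in\mathbb{R}}\big[(u^{+}+\alpha_{t}y)^{2}+(u^{-})^{2}+2\beta_{t}|y|u^{-}\big]=0,
\]
and $y>0$ is symmetric. So $v$ is a classical solution, hence a viscosity solution, where $y\neq0$. At $y=0$ the function $v$ has a minimum and zero gradient. If $\phi-v$ has a local maximum there, then $\partial_{x}\phi=0$ and $\partial_{t}\phi\leq0$, and the choice $\pi=0$ shows that $\mathcal{H}\phi\leq0$. If $\phi-v$ has a local minimum there, then so has $\phi$. Then $\partial_{x}\phi=0$, $\partial_{t}\phi\geq0$ and $\partial_{xx}\phi\geq0$, whence $\mathcal{H}\phi\geq0$. $\ \ \Box$

\medskip

We turn to the mean-variance problem (\ref{mv}), for which we use only the two lemmas. Suppose $A_{0}>0$ and put $m=K-\rho_{0}x_{0}\geq0$.

\emph{Lower bound.} Let $\pi$ be admissible with $EX_{T}=K$. Lemma \ref{lower} with $t=0$ and $d=K$ gives
\begin{equation}
m\leq-E[Z_{T}(X_{T}-K)]=E[(1-Z_{T})(X_{T}-K)]\leq\big[(e^{A_{0}}-1)\Var X_{T}\big]^{1/2}. \label{CS}
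\end{equation}

\emph{Upper bound.} In Lemma \ref{upper} take $t=0$, a set $S$ with $p<1$, and $d=\rho_{0}x_{0}+m/(1-p)$. Then $y=-m/(1-p)\leq0$, and
\[
EX_{T}=d+py=K,\qquad\Var X_{T}=(p-p^{2})y^{2}=\frac{m^{2}}{p^{-1}-1}.
\]
For $S=[0,T]$ this variance is $m^{2}/(e^{A_{0}}-1)$, which is the bound in (\ref{CS}). Along the sets (\ref{Sn}) it converges to that value. We have proved the main theorem.

\begin{theorem}
\label{thm-mv}Let Assumption \ref{ass} hold, and let $A_{0}>0$ and $K\geq\rho_{0}x_{0}$. Then the infimum in (\ref{mv}) equals
\begin{equation}
\frac{\big(K-x_{0}e^{\int_{0}^{T}r_{s}ds}\big)^{2}}{e^{\int_{0}^{T}\alpha_{s}^{2}ds}-1}. \label{frontier}
\end{equation}
If $\alpha/\sigma\in L^{2}(0,T)$, in particular if $\sigma$ has no zero, then the feedback $\pi^{\ast}(t,X_{t};d^{\ast})$ of (\ref{fb}), with
\[
d^{\ast}=\frac{K-x_{0}e^{\int_{0}^{T}(r_{s}-\alpha_{s}^{2})ds}}{1-e^{-\int_{0}^{T}\alpha_{s}^{2}ds}},
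\]
is an efficient strategy, and (\ref{frontier}) is the efficient frontier.
\end{theorem}

\begin{remark}
\label{rem-unique}For $A_{0}>0$ there is at most one efficient strategy, and if $m>0$ there is none unless $\alpha/\sigma\in L^{2}(0,T)$. Indeed, an efficient strategy gives equality throughout (\ref{CS}). Equality in the first inequality makes $ZY$ a martingale (here $d=K$). The drift in (\ref{prod}) then vanishes, so $\eta=\alpha$ almost everywhere. Equality in the second gives $Y_{T}=c(1-Z_{T})$ with $c=m/(e^{A_{0}}-1)$. Therefore
\[
Y_{s}=Z_{s}^{-1}E[Z_{T}Y_{T}\mid\mathcal{F}_{s}]=c(1-e^{A_{s}}Z_{s}).
\]
Comparing diffusion terms, we find $\pi_{s}=c\,e^{A_{s}}Z_{s}\alpha_{s}/(\rho_{s}\sigma_{s})$ almost everywhere. Since $EZ_{s}^{2}\geq1$, for $c>0$ this is admissible only if $\alpha/\sigma\in L^{2}(0,T)$.
\end{remark}

\begin{remark}
\label{rem-provisos}For $\sigma\geq0$ we have $(\alpha,\beta)=(\underline{\theta},\bar{\theta})$, and our formulas are those of Theorems 3.2 and 3.3 in \cite{JS}. The statements above differ from the printed ones in four respects, each of which is needed.
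\begin{enumerate}
\item[(i)] The premia are exchanged where $\sigma<0$. For $T=1$, $\sigma=-1$, $\underline{\theta}=1$ and $\bar{\theta}=2$, the minimal variance is $m^{2}/(e^{4}-1)$ and not $m^{2}/(e-1)$.

\item[(ii)] We require $A_{0}>0$. Otherwise $d^{\ast}$ is undefined, and (\ref{CS}) shows that only $K=\rho_{0}x_{0}$ is feasible. In that case $\pi=0$ is efficient.

\item[(iii)] Attainment requires admissibility. For $\sigma_{t}=t$, $\underline{\theta}=\bar{\theta}=1$ and $m>0$, no efficient strategy exists, by Remark \ref{rem-unique}. If admissibility is weakened to $\sigma\pi\in M^{2}$, the same proofs give attainment with no integrability condition.

\item[(iv)] The HJB equation is asserted where $\sigma_{t}\neq0$. If $\sigma\geq0$ and $\sigma_{t}=0<\underline{\theta}_{t}$, then $\mathcal{H}v=\underline{\theta}_{t}^{2}v>0$ for $x<d/\rho_{t}$, so the equation as written fails there.
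\end{enumerate}
Like \cite{JS}, we prove no uniqueness theorem for the HJB equation. We need none, since (\ref{value}) is computed from the definition of $v$.
\end{remark}

\begin{remark}
\label{rem-single}If $\alpha\leq\beta$, the classical kernel $\eta=\alpha$ also works in Lemma \ref{lower}. If $D=\{s:\alpha_{s}>\beta_{s}\}$ has positive measure, no single $Z_{T}$ works for all $u\in M^{2}(0,T)$. Indeed, for $y=0$ the terminal values produced by $u=I_{D}$ and $u=-I_{D}$ add up to the constant $\int_{D}(\alpha_{s}-\beta_{s})ds>0$. They cannot both satisfy $E[Z_{T}Y_{T}]\leq0$ with the same $Z_{T}$ of mean one.
\end{remark}

\section{Three examples}

We end with the three models collected in \cite{JS}. All coefficients are deterministic and continuous, and $\sigma>0$ on $[0,T]$, so that $\alpha=\underline{\theta}$. Provided $\underline{\theta}\not\equiv0$, Theorem \ref{thm-mv} gives the frontier $\Var X_{T}=(K-\rho_{0}x_{0})^{2}/(e^{A_{0}}-1)$. By Lemma \ref{upper} the efficient wealth never exceeds $d^{\ast}/\rho_{t}$, as was also observed in \cite{JJS}. Thus the efficient investor never sells short.

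\begin{example}
Let long and short positions have expected returns $\underline{b}_{t}\geq r_{t}$ and $\bar{b}_{t}\geq r_{t}$, as in Jouini and Kallal \cite{JK} and El Karoui et al.\ \cite{EPQ}. Then $\underline{\theta}=(\underline{b}-r)/\sigma$ and $\bar{\theta}=(\bar{b}-r)/\sigma$. Whichever of the two returns is larger,
\[
A_{0}=\int_{0}^{T}\frac{(\underline{b}_{t}-r_{t})^{2}}{\sigma_{t}^{2}}dt.
\]
\end{example}

\begin{example}
For the large investor of Cuoco and Cvitani\'{c} \cite{CC}, the expected return is $b_{t}-\varepsilon$ while the position is long and $b_{t}+\varepsilon$ while it is short. Suppose $b-r\geq\varepsilon>0$. Then $\underline{\theta}=(b-r-\varepsilon)/\sigma$, $\bar{\theta}=(b-r+\varepsilon)/\sigma$, and
\[
A_{0}=\int_{0}^{T}\frac{(b_{t}-r_{t}-\varepsilon)^{2}}{\sigma_{t}^{2}}dt.
\]
\end{example}

\begin{example}
In the tax model which \cite{JS} takes from El Karoui et al.\ \cite{EPQ}, the excess return $b_{t}-r_{t}\geq0$ of a long position is taxed at a rate $\tau\in[0,1)$. Then $\underline{\theta}=(1-\tau)(b-r)/\sigma$, $\bar{\theta}=(b-r)/\sigma$, and
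\[
A_{0}=(1-\tau)^{2}\int_{0}^{T}\frac{(b_{t}-r_{t})^{2}}{\sigma_{t}^{2}}dt.
\]
\end{example}

\end{document}
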